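# Sharp Bounds on the Prediction Gain of Data-Driven Sparse Random Projections in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much prediction error is saved in linear regression when the random signs of a sparse projection to dimension $m$ are replaced by regression coefficients. Parzer, Filzmoser and Vana-Gür bounded this gain from below for the true coefficients, using the smallest eigenvalue of the predictor covariance. We prove ridge-type lower bounds that use the whole spectrum and hold for every eigenbasis. The main bound discounts the leading $(1+o(1))\,m\log m$ eigenvalues, and both this threshold and the leading constant are optimal. A second bound has no logarithmic loss for polynomially decaying spectra. We also treat the projection used in practice, whose entries are HOLP coefficients computed from the training sample. When $m$ is proportional to the sample size, it attains the best possible uniform reduction in prediction error above the same threshold, and it can be arbitrarily worse than random signs below it.

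## 1 Introduction

Data sets with more variables than observations are routine, and their dimension is often reduced before a model is fitted. We work with the linear model

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The predictors $x_i$ are iid $N(0,\Sigma)$, where $\Sigma\in\mathbb R^{p\times p}$ is positive definite and $p>n$. The errors are iid with mean zero and variance $\sigma^2$, and are independent of the predictors.

Random projection replaces $x_i$ by $\Phi x_i$ for a random $m\times p$ matrix $\Phi$ and then applies least squares. Upper bounds on the resulting error are given by Maillard and Munos (2009), Thanei et al. (2017) and Slawski (2018). A particularly cheap choice is the CW matrix of Clarkson and Woodruff (2013), also called CountSketch, which has one random sign in each column.

Parzer et al. (2025) suggest replacing these signs by regression coefficients. Their Theorem 1 shows that an oracle using the true $\beta$ lowers the expected squared prediction error by at least

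$$C_{\rm Th1}=\lambda_p\|\beta\|^2\Big(1-\frac{2m}{p}\Big)+\frac{am\lambda_p\beta_{\min}^2}{p-1}\Big(1-\frac{m+1}{p-1}+\mathcal O(p^{-2})\Big). \tag{2}$$

Here $\lambda_p$ is the smallest eigenvalue of $\Sigma$, $a$ is the number of non-zero coefficients and $\beta_{\min}$ is the smallest of their absolute values. This bound has two limitations. A single pair of nearly collinear predictors makes it close to zero. It also does not cover the proposed method, which replaces $\beta$ by the high-dimensional ordinary least squares projection (HOLP) estimator of Wang and Leng (2016), computed from the same data.

In this paper, we address both points. We show that random signs lose at least as much as a ridge penalty does. The size of the penalty is the trace of $\Sigma$, with its leading eigenvalues capped, divided by $m$. We determine how many eigenvalues have to be capped, and we prove a guarantee for the HOLP projection that is uniform in $\beta$ and $\sigma$.

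The link between random projection and ridge regularization is known for dense matrices. Dereziński et al. (2020) establish it for sub-Gaussian projections when ${\rm tr}(\Sigma)/\|\Sigma\|$ exceeds $m$ by a constant factor, and LeJeune et al. (2024) give asymptotic versions. Our examples show that this condition is not sufficient for CW matrices. For these matrices, Mazumder (2026, Proposition 4.7) computes the population loss when $\Sigma$ is a multiple of the identity. To our knowledge, (2) is the only earlier lower bound on the gain for general $\Sigma$.

Our main tool is a recursion over the degrees of the decomposition of Hoeffding (1948). It splits multiplication by $\Phi'$ into parts that raise, preserve and lower the degree. Heidary (2026) uses an operator decomposition of this kind to prove that sparse matrices embed low-dimensional subspaces. We need the opposite regime, in which the subspace has dimension larger than $m$.

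The paper proceeds as follows. Section 2 states the results and evaluates them on an example, and Section 3 concludes. All proofs are in the Appendix.

## 2 Methods

We first bound the gain of the oracle in Section 2.1 and examine the sharpness of the bounds in Section 2.2. Section 2.3 turns to the HOLP projection.

We write $[p]=\{1,\dots,p\}$ and $\|u\|_T^2=u'Tu$. The matrix $X\in\mathbb R^{n\times p}$ has rows $x_i'$, and $y$ is the response vector. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $v_i$ and tail sums $\tau_k=\sum_{i>k}\lambda_i$. For $\kappa\ge0$, let

$$\rho(\kappa)=\min_{u\in\mathbb R^p}\big\{\|\beta-u\|_\Sigma^2+\kappa\|u\|^2\big\}=\sum_{i=1}^p\frac{\lambda_i\kappa}{\lambda_i+\kappa}(v_i'\beta)^2 .$$

This function is nondecreasing, and $\rho(c\kappa)\ge c\rho(\kappa)$ for $0\le c\le1$. Throughout, $2\le m<n-1$ and $g_k=(n-1)/(n-k-1)$.

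### 2.1 Gain of the Oracle Projection

**Definition 1.** Draw $h(1),\dots,h(p)$ independently and uniformly from $[m]$, and call the sets $h^{-1}(i)$ *buckets*. The CW projection with diagonal $d\in\mathbb R^p$ is the $m\times p$ matrix $\Phi$ whose $j$-th column is $d_je_{h(j)}$. The number of non-empty buckets is $M$. Rows belonging to empty buckets are dropped before fitting.

The projection $\Phi_{\rm rs}$ has iid random signs $d_j$. The oracle $\Phi_{\rm pt}$ has $d=c\beta$ for some $c>0$. As in Parzer et al. (2025), one of its entries is set to a non-zero value in each non-empty bucket on which $\beta$ vanishes. In both cases we regress $y$ on $X\Phi'$ and predict an independent observation from (1). The expected squared prediction errors are $R_{\rm rs}$ and $R_{\rm pt}$, and the *gain* is $\Delta=R_{\rm rs}-R_{\rm pt}$.

**Definition 2.** For $0<r\le p$, the *capped trace* is

$$t(r)=\max\Big\{t:\ \sum_{i=1}^p\min(\lambda_i,t/r)\ge t\Big\}.$$

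For $r>p$, we set $t(r)=t(p)=p\lambda_p$.

Thus $t(r)$ is the trace that remains when the eigenvalues are capped so that none exceeds a share $1/r$ of the total. Inserting trial values for $t$ shows that

$$t(r)\ge r\lambda_r+\tau_r\ \text{ for } r\in[p],\qquad\quad t(r)\ge\tau_k\ \text{ if }\tau_k\ge r\lambda_{k+1}. \tag{3}$$

**Theorem 1.** *Let $A(\Phi)=\min_\gamma\|\beta-\Phi'\gamma\|_\Sigma^2$. Then $R_{\rm pt}=\sigma^2\,\mathbb E[g_M]$ and $\Delta=\mathbb E[g_MA(\Phi_{\rm rs})]$. The following bounds hold for all $\Sigma$ and $\beta$.*

*(a) We have*

$$\Delta\ \ge\ \mathbb E\big[g_M\,\rho\big(\lambda_p(p/M-1)\big)\big]\ \ge\ \lambda_p\|\beta\|^2\,\mathbb E\big[g_M(1-M/p)\big]\ \ge\ \lambda_p\|\beta\|^2 .$$

*The first two inequalities are equalities if $\Sigma=\lambda_pI_p$.*

*(b) For each $\zeta>0$ there is a sequence $\eta_m\to0$, depending on $\zeta$ only, such that*

$$\Delta\ \ge\ (1-\eta_m)\,g_m\,\rho\big(t(r)/m\big)\qquad\text{whenever } r=(1+\zeta)\,m\log m\le p .$$

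*(c) Let $L=3+\lceil\log_4m\rceil$. Then*

$$\Delta\ \ge\ \frac{\rho(\kappa_*)}{1600},\qquad\text{where }\ \kappa_*=\min_{l\in[L]}\frac{2^{l-1}\,t(66\,lm)}{m}.$$

The proof is given in Appendix A.

**Remark 1.**

- Apart from its remainder, (2) is at most $\lambda_p\|\beta\|^2(1-m/p)$, because $a\beta_{\min}^2\le\|\beta\|^2$. Part (a) therefore improves on it for every $\beta\ne0$, by a factor of at least $g_m$ on the event $M=m$. This event fails with probability at most $m(1-1/m)^p$.
- Parts (b) and (c) do not deteriorate as $\lambda_p\to0$, provided the rest of the spectrum has enough mass. By (3), the penalty in (b) is at least $\tau_k/m$ whenever $\tau_k/\lambda_{k+1}\ge(1+\zeta)m\log m$.
- Let $\lambda_i=i^{-\gamma}$ with $\gamma>1$. Then (3) gives $t(r)\ge r^{1-\gamma}$ for integer $r$, so (c) yields $\Delta\ge c_\gamma\,\rho(m^{-\gamma})$. For $\beta$ in the span of $v_1,\dots,v_m$, this exceeds (2) by a factor of order $(p/m)^\gamma$.

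**Example 1.** We take the design of Example 1 in Parzer et al. (2025), without intercept: $n=200$, $p=2000$, $m=100$ and $\Sigma=\frac12(1_p1_p'+I_p)$. Let $\beta_\parallel$ and $\beta_\perp$ be the components of $\beta$ parallel and orthogonal to $1_p$. Here $\mathbb P(M<m)<2\cdot10^{-7}$, the penalty in (a) is $9.5$, and

$$\Delta\ge0.95\,\|\beta_\perp\|^2+18.9\,\|\beta_\parallel\|^2 .$$

The explicit part of (2) is at most $0.475\,\|\beta\|^2$.

### 2.2 Sharpness of the Bounds

The bounds in Theorem 1 depend only on the eigenvalues and on the coordinates $v_i'\beta$. These do not change when $(\Sigma,\beta)$ is replaced by $(O\Sigma O',O\beta)$ for an orthogonal matrix $O$. The next result limits every bound of this type.

**Proposition 2.** *Let $0\le k<p$ and $s\ge3$ be integers, and let $N_k=|h([p])\setminus h([k])|$. For all $\Sigma$ and $\beta$ there is an orthogonal $O$ such that the gain for $(O\Sigma O',O\beta)$ satisfies*

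$$\Delta\le g_m\Big[\rho\Big(\frac{\tau_k}{s-2}\Big)+\mathbb P(N_k<s)\,\beta'\Sigma\beta\Big]. \tag{4}$$

*If $k\le p/2$ and $\bar s=m(1-1/m)^k$, there is an orthogonal $O$ for which*

$$\Delta\le g_m\big[\rho(32\tau_k/\bar s)+3e^{-\bar s/64}\beta'\Sigma\beta\big]. \tag{5}$$

The proof is given in Appendix B.

**Remark 2.**

- *The threshold in (b) is sharp.* Let $0<\zeta<1$, $k=\lceil(1-\zeta)m\log m\rceil\le p/2$, $\lambda_1=\dots=\lambda_k=1$ and $\beta=v_1$. Then $t((1-\zeta)m\log m)\ge k$ and $\rho(k/m)\to1$. On the other hand, $\bar s\sim m^\zeta$, and (5) gives $\Delta\le4g_me^{-\bar s/64}$ once $\tau_k$ is small enough. With $1-\zeta$ in place of $1+\zeta$, part (b) thus fails for every positive leading constant.
- *The constant in (b) is sharp.* Take the spectrum $(p/m,1,\dots,1)$ and $\beta=v_1$, with $p\ge(1+\zeta)m\log m$. Then $\rho(t(r)/m)\ge\rho(p/m)=p/(2m)$. Inequality (4) with $k=1$ and $s=m-1$ gives $\Delta\le(1+o(1))g_m\,p/(2m)$. Hence no factor larger than one can be inserted, either inside or outside $\rho$.
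- *The form of (c) is the right one.* For $k=lm$, the penalty in (5) is at most $32\cdot4^l\tau_{lm}/m$, which shows the same trade-off between an exponential factor and a tail sum. For $\lambda_i=i^{-\gamma}$ and $m\le n/2$, take $k=\lfloor m/2\rfloor$ and use $\beta'\Sigma\beta\le2m^\gamma\rho(m^{-\gamma})$. This gives $\Delta\le C_\gamma\,\rho(m^{-\gamma})$ for some eigenbasis, matching Remark 1.

For the spectrum of Example 1, (4) with $k=1$ and $s=99$ has a penalty below $10.31$, compared with $9.5$ in the lower bound.

### 2.3 Gain of the HOLP Projection

Let $\Phi_{\rm H}$ be the CW projection with diagonal $\hat\beta_{\rm HOLP}=X'(XX')^{-1}y$. Let $R_{\rm H}$ be the expected squared prediction error when $y$ is regressed on $X\Phi_{\rm H}'$ in the same sample. Since $\Phi_{\rm H}$ depends on the data, the risk formula behind Theorem 1 does not apply. The first assertion below takes its place.

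**Theorem 3.** *Suppose that the errors have a density. Then least squares after projection by $\Phi_{\rm H}$ returns exactly $\hat\beta_{\rm HOLP}$, almost surely. Moreover, let $p\ge n+5$ and $0\le k\le n-5$, and put*

$$\nu=\frac{\tau_k}{n-k-4},\qquad V=\Big(\frac{n\nu}{\tau_{n+4}}\Big)^2\Big(\frac{k}{n-k-1}+\frac{n\sum_{i>k}\lambda_i^2}{\tau_k^2}\Big).$$

*Then*

$$R_{\rm H}\le(1+V)\Big(\sigma^2+\sum_{i=1}^p\frac{\lambda_i\nu^2}{(\lambda_i+\nu)^2}(v_i'\beta)^2\Big)\le(1+V)\big(\sigma^2+\rho(\nu/2)\big). \tag{6}$$

The risk of the minimum norm interpolator $\hat\beta_{\rm HOLP}$ has been studied extensively, and the two terms of $V$ are those of Bartlett et al. (2020); see also Tsigler and Bartlett (2023) and Hastie et al. (2022). We need (6) because it holds in expectation, has explicit constants and is expressed through $\rho$. It can therefore be compared with Theorem 1.

**Corollary 4.** *Suppose that the errors have a density.*

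*(a) In the setting of Theorem 3, if $\nu\le2\lambda_p(p/m-1)$, then for all $\beta$ and $\sigma$*

$$R_{\rm H}\le\frac{1+V}{g_m\,\mathbb P(M=m)}\,R_{\rm rs}.$$

*(b) Let $n\to\infty$ and $m/n\to c\in(0,1)$, and fix $\zeta\in(0,1)$. If $\tau_k/\lambda_{k+1}\ge(1+\zeta)m\log m$ for some $k=o(n)$, then*

$$\sup_{\beta,\sigma}\frac{R_{\rm H}}{R_{\rm rs}}\to1-c .$$

*No predictor, including the oracle, attains a smaller limit.*

*(c) If $1+\zeta$ is replaced by $1-\zeta$ in (b), there are covariance matrices for which the supremum tends to infinity.*

Both results are proved in Appendix C. In Example 1, the choice $k=1$ gives $\nu<5.13$ and $V<0.138$. Hence $R_{\rm H}\le0.57\,R_{\rm rs}$ for every coefficient vector and every noise level.

## 3 Summary and Conclusions

We have shown that the gain of a coefficient-weighted CW projection over random signs is governed by a capped trace of the predictor covariance. The resulting bounds strengthen Theorem 1 of Parzer et al. (2025) for every design. They are exact for isotropic predictors, and the main bound has the optimal constant and the optimal threshold $m\log m$. The same threshold decides whether the HOLP projection is guaranteed to improve on random signs for all signals.

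We did not optimize the constants in Theorem 1(c), and Theorem 1(b) is asymptotic in $m$, so part (a) is the one to use at moderate dimensions. All results concern a single projection of all predictors. The full algorithm of Parzer et al. (2025) also screens variables and averages several models. After screening, the fit no longer reduces to HOLP, and its risk remains to be analyzed.

## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *JASA* 78.

Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. *STOC*.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

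Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.

Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. *NeurIPS*.

Mazumder, A. (2026). Response-guided screening and sketching for regression on CP-structured tensor covariates. arXiv:2612.08028.

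Parzer, R., Filzmoser, P. and Vana-Gür, L. (2025). Sparse data-driven random projection in regression for high-dimensional data. *Journal of Data Science, Statistics, and Visualisation* 5(5). Statements are quoted from arXiv:2312.00130, version of March 2024.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics* 12.

Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *JMLR* 24.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* 15.

Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *JRSS B* 78.

## Appendix A: Lemmas and Proof of Theorem 1

We prove four lemmas and then the theorem. The first is the classical risk formula for Gaussian regression (Breiman and Freedman, 1983). Let $b^*$ be the vector in ${\rm span}(\Phi')$ with $\|\beta-b^*\|_\Sigma^2=A(\Phi)$.

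**Lemma 5.** *For a fixed $\Phi$ of rank $M<n-1$, the expected squared prediction error is $g_M(\sigma^2+A(\Phi))$.*

*Proof.* We may assume that $\Phi$ has $M$ rows. The Gaussian variable $x_i'(\beta-b^*)$ is uncorrelated with $\Phi x_i$. The residuals $y_i-x_i'b^*$ are therefore independent of $Z=X\Phi'$, with mean zero and variance $\sigma^2+A(\Phi)$. The prediction error equals

$$(\sigma^2+A(\Phi))\big(1+{\rm tr}(\Phi\Sigma\Phi'\,\mathbb E[(Z'Z)^{-1}])\big).$$

The inverse Wishart mean is $(\Phi\Sigma\Phi')^{-1}/(n-M-1)$, which gives the claim. ∎

From now on, $\Phi=\Phi_{\rm rs}$ with all $m$ rows retained, and $A=A(\Phi)$.

**Lemma 6.** *Let $G$ be an event of positive probability and $u=\mathbb E[b^*\mid G]$. If $\mathbb E[\|b^*-u\|_\Sigma^2\mid G]\ge\kappa\|u\|^2$ for some $\kappa\ge0$, then $\mathbb E[A\mid G]\ge\rho(\kappa)$.*

*Proof.* We have $\mathbb E[A\mid G]=\|\beta-u\|_\Sigma^2+\mathbb E[\|b^*-u\|_\Sigma^2\mid G]$. Now apply the definition of $\rho$. ∎

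It thus suffices to show that a random vector in ${\rm span}(\Phi')$ with a large mean has a large variance.

The columns $\phi_j$ of $\Phi$ are iid with $\mathbb E\phi_j=0$, $\mathbb E\phi_j\phi_j'=I_m/m$ and $\|\phi_j\|=1$. Let $\mathbb E_j$ denote expectation over $\phi_j$ alone. The entries of $\sqrt m\,\phi_j$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E_j[\phi_j\xi]\|^2\le\mathbb E_j[\xi^2]/m\qquad\text{for scalar }\xi. \tag{7}$$

Every vector-valued function $f$ of $\Phi$ has a Hoeffding decomposition $f=\sum_{S\subset[p]}f_S$. The term $f_S$ depends only on $(\phi_j)_{j\in S}$ and satisfies $\mathbb E_jf_S=0$ for $j\in S$. The part of degree $q$ is $f^{(q)}=\sum_{|S|=q}f_S$, so that $f^{(0)}=\mathbb Ef$. We write $[\![f]\!]^2=\mathbb E\|f\|^2$ and $[\![f]\!]_T^2=\mathbb E\|f\|_T^2$. Distinct terms are orthogonal for both norms.

**Lemma 7.** *Let $f$ be an $\mathbb R^m$-valued function of $\Phi$, and put $b=\Phi'f$ and $a_q=[\![f^{(q)}]\!]$. Then $\|\mathbb Eb\|\le a_1$. If $0\preceq T\preceq I_p$ has trace $r$, then for $0\le q\le r/2$*

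$$\sqrt{\frac{r-2q}{m}}\;a_q\le[\![b^{(q+1)}]\!]_T+\sqrt{q+1}\;a_{q+1}+\sqrt{1+\frac{q+1}{m}}\;a_{q+2}. \tag{8}$$

*Proof.* First let $f$ have pure degree $q$. We split $\Phi'f=J_+f+J_0f+J_-f$, where

$$(J_+f)_j=\sum_{S\not\ni j}\phi_j'f_S,\qquad(J_-f)_j=\sum_{S\ni j}\mathbb E_j[\phi_j'f_S],\qquad(J_0f)_j=\sum_{S\ni j}\phi_j'f_S-(J_-f)_j .$$

The parts $J_+f$, $J_0f$ and $J_-f$ have degrees $q+1$, $q$ and $q-1$. We bound each in turn.

*Preserving the degree.* By orthogonality and $\|\phi_j\|=1$,

$$[\![J_0f]\!]^2\le\sum_j\mathbb E\Big(\phi_j'\sum_{S\ni j}f_S\Big)^2\le\sum_j\sum_{S\ni j}[\![f_S]\!]^2=q[\![f]\!]^2 .$$

*Lowering the degree.* Let $w$ be $\mathbb R^p$-valued of degree $q-1$. The adjoint of $J_-$ maps $w$ to the function with terms $\sum_{j\in S}\phi_j\xi_j$ for $|S|=q$, where $\xi_j=(w_j)_{S\setminus\{j\}}$. For distinct $j,l\in S$, (7) gives

$$\big|\mathbb E[\phi_j'\phi_l\,\xi_j\xi_l]\big|=\big|\mathbb E\big[\mathbb E_j[\phi_j\xi_l]'\,\mathbb E_l[\phi_l\xi_j]\big]\big|\le[\![\xi_j]\!]\,[\![\xi_l]\!]/m .$$

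The term for $S$ therefore has squared norm at most $(1+(q-1)/m)\sum_{j\in S}[\![\xi_j]\!]^2$. Summing over $S$ bounds the adjoint, and hence

$$[\![J_-f]\!]^2\le\big(1+(q-1)/m\big)[\![f]\!]^2 .$$

*Raising the degree.* We have

$$[\![J_+f]\!]_T^2=\sum_{|S|=q+1}\ \sum_{j,l\in S}T_{jl}\,\mathbb E\big[(\phi_j'f_{S\setminus\{j\}})(\phi_l'f_{S\setminus\{l\}})\big].$$

The terms with $j=l$ sum to

$$\frac1m\sum_{|S|=q}[\![f_S]\!]^2\sum_{j\notin S}T_{jj}\ \ge\ \frac{r-q}{m}[\![f]\!]^2 .$$

We group the other terms by $R=S\setminus\{j,l\}$. For fixed $R$, define the $m\times m$ matrices $F_l=\mathbb E_l[f_{R\cup\{l\}}\phi_l']$ for $l\notin R$, and $F_l=0$ for $l\in R$. Integrating over $\phi_l$ and then $\phi_j$ shows that the group equals $\mathbb E\sum_{j\ne l}T_{jl}\,{\rm tr}(F_lF_j)$.

The matrix $T-{\rm diag}(T)$ has norm at most one, since both $T$ and ${\rm diag}(T)$ lie between $0$ and $I_p$. Applying this to each entry of the $F_l$, followed by the Cauchy–Schwarz inequality and (7), bounds the group in absolute value by

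$$\sum_l\mathbb E\|F_l\|_F^2\le\frac1m\sum_{l\notin R}[\![f_{R\cup\{l\}}]\!]^2 .$$

These bounds sum over $R$ to $(q/m)[\![f]\!]^2$. Thus $[\![J_+f]\!]_T^2\ge\frac{r-2q}{m}[\![f]\!]^2$.

For general $f$, we have $\mathbb Eb=J_-f^{(1)}$ and $b^{(q+1)}=J_+f^{(q)}+J_0f^{(q+1)}+J_-f^{(q+2)}$. Both claims follow from the three bounds, the triangle inequality and $T\preceq I_p$. ∎

Iterating (8) leaves a small multiple of $[\![f]\!]$ as a remainder. The next lemma removes it.

**Lemma 8.** *Let $0\preceq T\preceq\Sigma$ and $\alpha,\delta,\eta>0$. Suppose that every $f$ satisfies*

$$\max(a_0,a_1)\le\alpha[\![\Phi'f]\!]_T+\delta[\![f]\!]. \tag{9}$$

*Put $\pi=1-m\delta^2(1+1/\eta)^2$ and $\kappa=\pi(1+\eta)^{-2}\alpha^{-2}-\|T\|$. If $\kappa>0$, then $\mathbb E[A\,\mathbf 1\{M=m\}]\ge\pi\rho(\kappa)$.*

*Proof.* Let $\Pi$ be the spectral projection of $\Phi T\Phi'$ onto its eigenvalues below $\theta=(\delta/(\alpha\eta))^2$. Take $f=\Pi e_i$ and write $\pi_i=\mathbb E\Pi_{ii}$. Then

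$$a_0\ge\pi_i,\qquad[\![f]\!]^2=\pi_i,\qquad[\![\Phi'f]\!]_T^2\le\theta\pi_i .$$

So (9) yields $\pi_i\le\delta^2(1+1/\eta)^2$. The event $G=\{\Phi T\Phi'\succeq\theta I_m\}$ therefore has probability at least $1-\mathbb E\,{\rm tr}\,\Pi\ge\pi$. On $G$ we have $M=m$.

Next choose $f$ vanishing outside $G$ with $b=\Phi'f=b^*\mathbf 1_G$, and put $u=\mathbb E[b^*\mid G]$. The definition of $G$ gives $\delta[\![f]\!]\le\alpha\eta[\![b]\!]_T$. By Lemma 7 and (9),

$$\mathbb P(G)\|u\|\le a_1\le(1+\eta)\alpha[\![b]\!]_T .$$

We also have

$$[\![b]\!]_T^2\le\mathbb P(G)\big(\mathbb E[\|b^*-u\|_\Sigma^2\mid G]+\|T\|\,\|u\|^2\big).$$

Together these give $\mathbb E[\|b^*-u\|_\Sigma^2\mid G]\ge\kappa\|u\|^2$, and Lemma 6 applies. ∎

*Proof of Theorem 1.* Both projections have rank $M$ and are independent of the data, and $\beta\in{\rm span}(\Phi_{\rm pt}')$. The formulas for $R_{\rm pt}$ and $\Delta$ follow from Lemma 5.

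*Part (a).* Condition on $M$, and let $P$ be the orthogonal projection onto ${\rm span}(\Phi')$. The conditional law of $\Phi$ is invariant under signed permutations of the columns, so $\mathbb E[P\mid M]=(M/p)I_p$. For $u=\mathbb E[b^*\mid M]$, we get

$$\|u\|^2=\mathbb E[(Pu)'b^*\mid M]\le\sqrt{M/p}\;\|u\|\;\mathbb E[\|b^*\|^2\mid M]^{1/2}.$$

Hence $\mathbb E[\|b^*-u\|^2\mid M]\ge(p/M-1)\|u\|^2$. Lemma 6 gives the first inequality. The second holds because $\lambda\kappa/(\lambda+\kappa)$ increases in $\lambda$. The third holds because $p>n$ implies $g_M(1-M/p)\ge1$. If $\Sigma=\lambda_pI_p$, then $\mathbb E[A\mid M]=\lambda_p\|\beta\|^2(1-M/p)$, which gives the equalities.

For the remaining parts, let $T_r$ have eigenvectors $v_i$ and eigenvalues $\min(r\lambda_i/t(r),1)$, for $r\le p$. Equality holds at the maximum in Definition 2. Therefore

$${\rm tr}\,T_r=r,\qquad0\preceq T_r\preceq I_p,\qquad(t(r)/r)\,T_r\preceq\Sigma .$$

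*Part (b).* All limits are for $m\to\infty$ and depend only on $\zeta$. Put

$$Q=\lfloor\log m\rfloor,\qquad r'=r-2Q,\qquad\omega=\Big(\frac{m+Q}{r'}\Big)^{1/4},\qquad c_q=\sqrt{\frac{m(q+1)}{r'}}+\omega .$$

With $\xi_q=\sqrt{m/r'}\,[\![b^{(q+1)}]\!]_{T_r}$, inequality (8) gives

$$a_q\le\xi_q+(c_q-\omega)a_{q+1}+\omega^2a_{q+2},\qquad0\le q<Q .$$

Since $\omega\le c_q$, the quantities $w_q=a_q+\omega a_{q+1}$ satisfy $w_q\le\xi_q+c_qw_{q+1}$.

We have $\omega,c_0,c_1\to0$ and $\max_{q<Q}c_q\to(1+\zeta)^{-1/2}<1$. For large $m$, also $w_Q\le2[\![f]\!]$. Iterating the recursion and applying the Cauchy–Schwarz inequality gives

$$\max(w_0,w_1)\le(1+o(1))\Big(\sum_{q<Q}\xi_q^2\Big)^{1/2}+\delta[\![f]\!],\qquad\delta=2\prod_{q=1}^{Q-1}c_q .$$

So (9) holds with $T=(t(r)/r)T_r$ and $\alpha^2=(1+o(1))\,m/t(r)$.

Fix $\omega_0>0$. For large $m$ and all $q<Q$, we have $c_q\le\sqrt{(q+1)/((1+\zeta)Q)}+\omega_0$. Passing to Riemann sums and then letting $\omega_0\downarrow0$ yields

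$$\limsup\frac{\log\delta^2}{\log m}\le\int_0^1\log\frac{s}{1+\zeta}\,ds=-1-\log(1+\zeta).$$

Thus $m\delta^2\to0$. We apply Lemma 8 with $\eta=(m\delta^2)^{1/4}$. Then $\pi\to1$, and $\|T\|\le t(r)/r=o(t(r)/m)$, so $\kappa\ge(1-o(1))\,t(r)/m$. The claim follows from $\Delta\ge g_m\mathbb E[A\,\mathbf 1\{M=m\}]$. For the finitely many remaining $m$, we take $\eta_m=1$.

*Part (c).* Here we use a different matrix at each degree. Let $Q=\min(L,\lfloor p/(66m)\rfloor)$, and let $T$ be $\Sigma$ with its eigenvalues capped at $\kappa_*/66$. For $0\le q<Q$, put

$$r_q=66(q+1)m,\qquad\theta_q=\frac{2^{-q}\kappa_*}{66(q+1)} .$$

The definition of $\kappa_*$ gives $\theta_q\le t(r_q)/r_q$, and clearly $\theta_q\le\kappa_*/66$. Hence $\theta_qT_{r_q}\preceq T$. Since $(r_q-2q)/m\ge64(q+1)$, inequality (8) for $T_{r_q}$ gives

$$a_q\le\xi_q+\frac{a_{q+1}+\sqrt2\,a_{q+2}}{8},\qquad\text{now with }\ \xi_q=\Big(\frac{66\cdot2^q}{64\,\kappa_*}\Big)^{1/2}[\![b^{(q+1)}]\!]_T .$$

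Because $1+2\sqrt2<4$, the quantities $w_q=\max(a_q,a_{q+1}/2)$ satisfy $w_q\le\xi_q+w_{q+1}/2$. Iteration and the Cauchy–Schwarz inequality give

$$\max(a_0,a_1)\le2w_0\le\alpha[\![b-\mathbb Eb]\!]_T+\delta[\![f]\!],\qquad\alpha^2=\frac{33}{4\kappa_*},\quad\delta=2^{1-Q}. \tag{10}$$

Suppose first that $Q=L$. Then $4m\delta^2\le1/4$, and Lemma 8 with $\eta=1$ has $\pi\ge3/4$ and $\kappa\ge\kappa_*/44-\kappa_*/66=\kappa_*/132$. This gives $\Delta\ge\rho(\kappa_*)/176$.

Suppose now that $Q<L$. Taking $l=Q+1$ in the definition of $\kappa_*$ gives

$$\kappa_*\le2^Qp\lambda_p/m\le66\cdot4^Q\lambda_p .$$

If $Q\le1$, part (a) yields

$$\Delta\ge\mathbb E\big[g_M(1-M/p)\,\rho(p\lambda_p/M)\big]\ge\rho(p\lambda_p/m)\ge\rho(\kappa_*)/2 .$$

If $Q\ge2$, write $b^*=\Phi'f$ with $f$ vanishing on the empty buckets. Then $\|f\|\le\|b^*\|$, because $\Phi\Phi'$ is the diagonal matrix of bucket sizes. With $u=\mathbb Eb^*$ and $s=[\![b^*-u]\!]_\Sigma$, we obtain $[\![f]\!]\le\|u\|+s/\sqrt{\lambda_p}$. Lemma 7 and (10) now give

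$$\|u\|\le\big(\alpha+\delta/\sqrt{\lambda_p}\big)s+\|u\|/2\le20s/\sqrt{\kappa_*}+\|u\|/2 .$$

Thus $s^2\ge\kappa_*\|u\|^2/1600$, and Lemma 6 completes the proof. ∎

## Appendix B: Proof of Proposition 2

We may assume $\beta\ne0$. Let $u\ne0$ be the minimizer in the definition of $\rho(\tau_k/(s-2))$. Put $E={\rm span}(v_1,\dots,v_k,u)$ and $F=E\cap u^\perp$, so that $k'=\dim F\le k$. Draw $O$ independently of $\Phi$, uniformly among the orthogonal matrices for which $O'$ maps ${\rm span}(e_1,\dots,e_{k'})$ onto $F$. The approximation error for the rotated pair is $\min_\gamma\|\beta-O'\Phi'\gamma\|_\Sigma^2$.

If $N_k\ge s$, then $\Phi$ has $s$ non-zero orthogonal rows that vanish on $[k]$. Their images under $O'$ span a uniformly distributed $s$-dimensional subspace of $F^\perp$. This subspace has the law of the range of $P_{F^\perp}\Omega$, where $\Omega$ is a standard Gaussian $p\times s$ matrix.

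Take $\gamma=\|u\|^2\,\Omega'u/\|\Omega'u\|^2$. Since $F^\perp={\rm span}(u)\oplus E^\perp$, we have

$$P_{F^\perp}\Omega\gamma=u+P_{E^\perp}\Omega\gamma .$$

The matrix $P_{E^\perp}\Omega$ is centered and independent of $\gamma$. Moreover, $\mathbb E\|\gamma\|^2=\|u\|^2/(s-2)$ and ${\rm tr}(P_{E^\perp}\Sigma)\le\tau_k$. The mean approximation error is therefore at most

$$\|\beta-u\|_\Sigma^2+\frac{\tau_k}{s-2}\|u\|^2=\rho\Big(\frac{\tau_k}{s-2}\Big).$$

If $N_k<s$, we bound the error by $\beta'\Sigma\beta$. As $g_M\le g_m$, (4) holds on average over $O$, and hence for some $O$.

For $\bar s<64$, (5) is trivial, so let $\bar s\ge64$. The indicators of empty buckets are negatively associated, and so are those of occupied buckets (Dubhashi and Ranjan, 1998). A sum of such indicators with mean at least $\mu$ thus falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

Except with probability $e^{-\bar s/8}$, at least $\bar s/2$ buckets contain no index from $[k]$. Each of them receives one of the other $p-k\ge m/2$ indices with probability greater than $1/4$. It follows that $\mathbb P(N_k<\bar s/16)\le2e^{-\bar s/64}$. Now apply (4) with $s=\lceil\bar s/16\rceil$, for which $s-2\ge\bar s/32$. ∎

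## Appendix C: Proofs of Theorem 3 and Corollary 4

We write $Y^+$ for the Moore–Penrose inverse. The block splitting in the next proof is taken from Halko et al. (2011).

**Lemma 9.** *In the setting of Theorem 3, let $\Lambda$ be ${\rm diag}(\lambda_1,\dots,\lambda_p)$, possibly with one coordinate removed. Let $Y$ have $n$ iid $N(0,\Lambda)$ rows. Put $\psi=\|Y^+e_1\|^{-2}$ and $\varphi=\psi^2\|Y^+e_1\|_\Lambda^2$. Then*

$$n\,\mathbb E\frac{\varphi}{\psi^2}\le V,\qquad\frac{\mathbb E\psi^2}{(n-2)(n-4)}+\frac{\mathbb E\varphi}{n-2}\le(1+V)\nu^2 .$$

*Proof.* Write the first row of $Y$ as $\Lambda^{1/2}z$ and the other rows as the columns of $\Lambda^{1/2}\Omega$, with $z$ and $\Omega$ standard Gaussian. Let $P_1$ project onto the orthogonal complement of these other rows, and put $S=\Lambda^{1/2}P_1\Lambda^{1/2}$. Then $Y^+e_1=P_1\Lambda^{1/2}z/(z'Sz)$. So $\psi=z'Sz$ and $\varphi=z'S^2z$, and $S$ is independent of $z$.

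Split all vectors and matrices after the first $k$ coordinates, and put $F=\Omega_2\Omega_1^+$. For every $u$,

$$u'Su=\min_\gamma\|u-\Omega\gamma\|_\Lambda^2\le\|u_2-Fu_1\|_{\Lambda_2}^2 . \tag{11}$$

Given $\Omega_1$, the rows of $F$ are iid $N(0,W)$ with $W=(\Omega_1\Omega_1')^{-1}$. Let $n_k=(n-k-2)(n-k-4)$. The variable $z_1'Wz_1$ is a ratio of independent $\chi^2_k$ and $\chi^2_{n-k}$ variables. This fact and the inverse Wishart moments of von Rosen (1988) give

$$K:=\mathbb E(1+z_1'Wz_1)^2=\frac{(n-2)(n-4)}{n_k},\qquad\mathbb E\,{\rm tr}\,W^2=\frac{k(n-2)}{(n-k-1)\,n_k}.$$

For $k=0$, the terms involving $F$ and $W$ are absent.

Put $\tau'=\sum_{i>k}\lambda_i^2$, so that ${\rm tr}\,\Lambda_2\le\tau_k$ and ${\rm tr}\,\Lambda_2^2\le\tau'$. Given $z_1$ and $\Omega_1$, the vector $z_2-Fz_1$ has iid centered normal entries with variance $1+z_1'Wz_1$. Hence (11) yields

$$\mathbb E\psi^2\le K(\tau_k^2+2\tau'),$$

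$$\mathbb E\varphi=\mathbb E\,{\rm tr}\,S^2\le\mathbb E\|\Lambda_2^{1/2}(I+FF')\Lambda_2^{1/2}\|_F^2\le K\tau'+\tau_k^2\,\mathbb E\,{\rm tr}\,W^2 .$$

Let $V_0=k/(n-k-1)+n\tau'/\tau_k^2$, and note that $V_0\le V$ and $\tau_k^2/n_k\le\nu^2$. Substitution gives the second claim, as well as $\mathbb E\,{\rm tr}\,S^2\le n\nu^2V_0$.

For the first claim, condition on $S$ and let $s_1\ge s_2\ge\dots$ be its eigenvalues. In its eigenbasis, $\psi=\sum_is_iz_i^2$ and $\varphi=\sum_is_i^2z_i^2$. Since $\psi^{-2}$ decreases in each $z_i^2$, Chebyshev's association inequality gives

$$\mathbb E[\varphi/\psi^2\mid S]\le{\rm tr}(S^2)\,\mathbb E[\psi^{-2}\mid S].$$

Write $\psi=\sum_l(s_l-s_{l+1})\sum_{i\le l}z_i^2$. For $l>4$, we have $\mathbb E(\chi_l^2)^{-2}\le(l-4)^{-2}$. The reverse Minkowski inequality for the exponent $-2$ therefore yields

$$\mathbb E[\psi^{-2}\mid S]^{-1/2}\ge\sum_{l>4}(s_l-s_{l+1})(l-4)=\sum_{i>4}s_i .$$

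The matrix $\Lambda-S$ has rank $n-1$, so interlacing gives $s_i\ge\lambda_{i+n}$. The last sum is thus at least $\tau_{n+4}$, and $n\,\mathbb E[\varphi/\psi^2]\le n^2\nu^2V_0/\tau_{n+4}^2=V$. ∎

*Proof of Theorem 3.* Fix $h$ and put $w=(XX')^{-1}y$. The columns of $Z=X\Phi_{\rm H}'$ are $X_{\cdot I}X_{\cdot I}'w$, where $I$ runs over the non-empty buckets. So $\det(Z'Z)$ is a polynomial in $(X,w)$. It is not identically zero: take $w=1_n$, set one column of $X$ in each bucket to a different unit vector, and set the other columns to zero. Since $(X,w)$ has a density, $Z$ has full column rank almost surely.

Now $Z1_M=X\hat\beta_{\rm HOLP}=y$. The least-squares coefficient is therefore $1_M$, and the estimator is $\Phi_{\rm H}'1_M=\hat\beta_{\rm HOLP}$.

HOLP is equivariant under rotations, so we may take $\Sigma$ diagonal. With $P_\perp=I_p-X^+X$,

$$R_{\rm H}=\sigma^2\big(1+\mathbb E\|\Sigma^{1/2}X^+\|_F^2\big)+\sum_j\beta_j^2\,\mathbb E\|P_\perp e_j\|_\Sigma^2 . \tag{12}$$

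The cross terms vanish because changing the sign of a column preserves the law of $X$. By Lemma 9 and exchangeability of the rows, the first term is at most $\sigma^2(1+V)$.

Write the $j$-th column of $X$ as $\sqrt{\lambda_j}\,\tilde z$. Let $Y$ consist of the other columns, with covariance $\Lambda$. The Sherman–Morrison formula gives

$$\|P_\perp e_j\|_\Sigma^2=\lambda_j\,\frac{1+\|Y^+\tilde z\|_\Lambda^2}{(1+\lambda_j\|Y^+\tilde z\|^2)^2}.$$

By rotation invariance, $Y^+\tilde z$ has the law of $\chi Y^+e_1$, where $\chi^2\sim\chi_n^2$ is independent of $Y$. The right-hand side thus has the law of

$$\lambda_j\big(U_1^{-1/2}+\lambda_jU_2^{-1/2}\big)^{-2},\qquad U_1=1+\frac{\chi^2\varphi}{\psi^2},\quad U_2=\frac{\psi^2}{\chi^4}+\frac{\varphi}{\chi^2}.$$

This is a multiple of a weighted power mean with exponent $-1/2$, so it is increasing and concave in $(U_1,U_2)$. Lemma 9 gives $\mathbb EU_1\le1+V$ and $\mathbb EU_2\le(1+V)\nu^2$. By Jensen's inequality,

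$$\mathbb E\|P_\perp e_j\|_\Sigma^2\le(1+V)\frac{\lambda_j\nu^2}{(\lambda_j+\nu)^2}.$$

This proves the first inequality in (6). The second follows from $(\lambda_j+\nu)^2\ge\nu^2+2\lambda_j\nu$. ∎

*Proof of Corollary 4.* (a) Theorem 1(a) gives

$$R_{\rm rs}\ge g_m\,\mathbb P(M=m)\big(\sigma^2+\rho(\lambda_p(p/m-1))\big).$$

The claim follows from (6).

(b) Let $r=(1+\zeta)m\log m$. The assumption implies $p\ge r$, so $\mathbb P(M<m)\le m^{-\zeta}$. By (3), it also implies $t(r)\ge\tau_k$. Theorem 1(b) then gives, uniformly in $\beta$ and $\sigma$,

$$R_{\rm rs}\ge(1-o(1))\,g_m\big(\sigma^2+\rho(\tau_k/m)\big).$$

Furthermore, $\tau_{n+4}\ge\tau_k(1-(n+4)/r)$ and $n\sum_{i>k}\lambda_i^2/\tau_k^2\le n/r\to0$. Hence $V\to0$, and $\nu/2\le\tau_k/m$ for large $n$. By (6), the supremum is at most $(1+o(1))/g_m\to1-c$.

Conversely, at $\beta=0$ we have $R_{\rm rs}\le g_m\sigma^2$, while every predictor has error at least $\sigma^2$.

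(c) Take the rotated pair from the first item of Remark 2, with $k_0=\lceil(1-\zeta)m\log m\rceil$ leading eigenvalues equal to one and $\beta=v_1$. It satisfies $\tau_0/\lambda_1\ge(1-\zeta)m\log m$, and $R_{\rm rs}\le g_m\sigma^2+o(1)$.

The leading $k_0$ eigendirections are exchangeable and ${\rm tr}(X^+X)=n$, so $\mathbb E[v_1'P_\perp v_1]\ge1-n/k_0$. By (12),

$$R_{\rm H}\ge\mathbb E(v_1'P_\perp v_1)^2\ge(1-n/k_0)^2\to1 .$$

Letting $\sigma\to0$ makes $R_{\rm H}/R_{\rm rs}$ tend to infinity. ∎
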